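\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prs}{p_{r^*}}
\newcommand{\bd}{\beta^\dagger}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\tR}{\tilde R}

\title{A tight $1/e$ guarantee for flat referral fees\\ under independent costs and monotone elasticities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer lets $n$ sellers compete with it in price for a homogeneous product and keeps a fixed percentage of their revenue. It chooses this referral fee before the sellers' costs are drawn. We compare its profit with that of a monopolist who owns every firm and knows every cost. Suppose that the sellers' costs are independent, that the elasticity of demand is nondecreasing, and that the distribution function of the lowest cost has nonincreasing elasticity. We prove that an explicit fee earns at least $1/e$ of the monopolist's expected profit, for every $n$, every cost of the retailer, and every selection of admissible pure equilibria. Over this class of markets, no mechanism for privately informed sellers guarantees more. Private information, double marginalization and price competition can each cost the retailer a factor of $e$, yet together they cost no more than $e$. The guarantee is also attained by equilibria in which the retailer keeps its stand-alone price, so that consumers never lose. For equilibria of that form, we extend it to symmetric, strictly increasing pricing with i.i.d.\ private costs, and we prove a guarantee of $0.23$ whatever the sellers know about each other.
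\end{abstract}

\section{Introduction}
\subsection{Motivation}

A retailer that opens its store to independent sellers could deal with them through auctions, menus of contracts, or restrictions on their prices. A common arrangement is much simpler. The retailer announces one percentage, and everybody, including the retailer, sets prices freely. This arrangement loses money in three ways:
\begin{enumerate}[(A)]
\item \emph{Private information.} The fee cannot be tailored to costs. It leaves rents to efficient sellers and excludes others who could have traded profitably.
\item \emph{Double marginalization.} A seller with market power adds its own markup to the fee, so the price can be too high.
\item \emph{Competition.} Several efficient sellers can drive the price so low that there is little revenue to share.
\end{enumerate}
A lower fee relieves (B), a higher fee relieves (C), and by (A) the retailer does not know in advance which problem it will face. We ask how much these losses can add up to, and whether a more elaborate institution would offer better protection.

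\subsection{Overview}

Pabari et al.~\cite{pabari} introduced the shared-revenue Bertrand game and solved it for one seller whose cost is known when the fee is set. They list uncertain costs, more than two firms, and a common fee for a group of sellers as open directions. The following game has all three features. It extends their fee optimization game, so the sellers have no outside channel.

\begin{center}{\bf Aggregate Fee Game}\smallskip\hrule\end{center}
\noindent{\bf Parameters}\\
Demand curve $q$, retailer's cost $c_r$, distribution of the sellers' costs $c_1,\dots,c_n$

\noindent{\bf Gameplay}
\begin{enumerate}
\item The retailer announces one referral fee $\alpha\in(0,1)$.
\item The sellers' costs are drawn.
\item All $n+1$ firms post prices. A firm with the lowest price serves the market. If it is a seller, it pays the retailer a fraction $\alpha$ of its revenue.
\end{enumerate}\hrule\bigskip

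Our benchmark $\OPT$ is the expected profit of an integrated monopolist who always produces at the lowest of the $n+1$ costs. We assume independent costs and two monotone elasticity conditions (Section~\ref{sec:assumptions}). These cover every concave or log-concave demand curve, together with most standard families of i.i.d.\ costs.

Under these assumptions, Theorem~\ref{thm:main} gives an explicit fee that earns at least $\OPT/e$ under every selection of admissible pure equilibria. Theorem~\ref{thm:tight} shows that each of (A), (B) and (C) can push the retailer down to $\OPT/e$ by itself. The bound for (A) holds for all mechanisms. Thus the three losses do not compound, and a flat percentage has the best possible worst-case guarantee on this class of markets. A fee per unit sold has no positive guarantee on the same class (Proposition~\ref{prop:examples}).

Section~\ref{sec:equilibria} bounds the damage done by competition, which is the main technical step. Section~\ref{sec:fee} chooses the fee. Section~\ref{sec:private} treats consumer prices and sellers who price without knowing their rivals' costs.

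\subsection{Related work}

Platforms that compete with their own sellers are studied in \cite{hagiu,anderson,pabari,ding}. Kang and Muir~\cite{kang} derive the optimal menu of contracts for a platform facing a fringe of producers. Percentage or affine fees are exactly optimal for particular parametric families \cite{loertscher,wangwright}. A commission also extracts the full monopoly profit from competing sellers with a known common cost; see, for example, \cite{achim}. Foros et al.~\cite{foros} counter problem (C) with shares that depend on the price.

The closest approximation results concern a single seller. Niazadeh, Yuan and Kleinberg~\cite{niazadeh} obtain constant factors for affine fees when the buyer's value is generalized Pareto, including a factor of $e$ for exponential demand. They also obtain a constant factor for per-unit fees under monotone hazard rates. Bergemann, Heumann and Morris~\cite{bhm} show that paying one supplier a constant share is max-min optimal for isoelastic demand. With linear costs their ratio falls to $1/e$ as the elasticity grows, and they need no assumption on the cost distribution. Isoelastic demand is also the setting of the consignment analysis in \cite{wangjiangshen}. Alon et al.~\cite{alon} give constant factors for linear contracts with one agent whose cost is sufficiently uncertain. Problem (C) arises in none of these models. To our knowledge, ours is the first tight guarantee for a percentage fee with competing sellers of uncertain cost and nonparametric demand.

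Several of our tools are borrowed. Proposition~\ref{prop:extrapolate} is a multiplicative version of the $1/e$ revenue bound for monotone hazard rates \cite{dry}, combined with the closure of that class under convolution \cite{bmp}. Lemma~\ref{lem:poisson} is a two-threshold form of the Poisson comparison used to analyze anonymous reserve prices \cite{jin}. The role of the event that exactly one seller is competitive is familiar from \cite{burdett}. Section~\ref{sec:private} uses the private-cost pricing model of \cite{hansen,spulber} and a deviation argument in the spirit of \cite{bbm}.

\section{Preliminaries}

Prices lie in $[0,1]$. Demand $q$ is continuous and nonincreasing, with $q(0)=1$, $q(1)=0$ and $q>0$ on $[0,1)$. Posting the price $1$ amounts to staying out. Revenue is $R(p)=pq(p)$. The retailer's cost $c_r\in(0,1]$ is known, and $c_r=1$ describes a pure marketplace. Seller costs lie in $(0,\infty]$, where $\infty$ means that the seller is absent.

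Write $\beta=1-\alpha$ for the sellers' share and $z_i=c_i/\beta$ for seller $i$'s breakeven price. If seller $i$ serves the market at price $p$, it earns $\beta(p-z_i)q(p)$ and the retailer earns $\pi_r=\alpha R(p)$. If the retailer serves the market, $\pi_r=(p-c_r)q(p)$. The two lowest seller costs are $c_{(1)}\le c_{(2)}$, with $c_{(2)}=\infty$ if $n=1$. We define $z_{(1)}\le z_{(2)}$ likewise.

\subsection{Assumptions}\label{sec:assumptions}

Let $F(c)=\Pr[c_{(1)}\le c]$. Unless we say otherwise, we assume the following.
\begin{enumerate}[(I)]
\item The elasticity of demand is nondecreasing: $\ln q(e^y)$ is concave in $y$.
\item The costs $c_1,\dots,c_n$ are independent. They need not be identically distributed.
\item The elasticity of $F$ is nonincreasing: $\ln F(e^y)$ is concave in $y$, with $\ln 0=-\infty$.
\end{enumerate}
Condition (I) is Marshall's second law of demand. It holds for all log-concave demand curves, and hence for the concave curves of \cite{pabari}. Condition (III) holds for deterministic costs. It also holds for any number of i.i.d.\ uniform, power-law, exponential, gamma, Weibull, lognormal or Pareto costs (Appendix~\ref{app:iid}).

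\subsection{Important payoffs and prices}

Let $\tp$ be the largest maximizer of $R$, and put $\tq=q(\tp)$ and $\tR=R(\tp)$. A monopolist with cost $z\in(0,1]$ has price, profit and revenue
\[
m(z)=\arg\max_{p\in[z,1]}(p-z)q(p),\qquad \Pi(z)=(m(z)-z)q(m(z)),\qquad g(z)=R(m(z)).
\]
For $z>1$ we set $\Pi(z)=g(z)=0$. The benchmark is
\[
\OPT=\E\,\Pi\big(\min\{c_r,c_{(1)}\}\big).
\]
The retailer's stand-alone price is $\prs=m(c_r)$. Put $\bd=c_r/\prs$, so that $(1-\bd)R(\prs)=\Pi(c_r)$. The fee $1-\bd$ is the threshold called $\alpha_r^\dagger$ in \cite{pabari}.

We also need a monopolist who may not exceed a \emph{cap} $\bar p\in\{1,\prs\}$. For $z\le\bar p$ its price is $\bar m(z)=\min\{m(z),\bar p\}$. Its profit $\bar\Pi(z)$ and revenue $\bar g(z)$ are evaluated at that price, and its margin is $\lambda(z)=1-z/\bar m(z)$. For $z>\bar p$ these three quantities are zero. Thus $\bar\Pi=\lambda\bar g$. When $\bar p=1$ the bars can be dropped.

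\begin{lemma}\label{lem:prices}
\begin{enumerate}[(a)]
\item $R$ is nonincreasing on $[\tp,1]$. For $z\in(0,1)$, the profit $(p-z)q(p)$ strictly increases on $[z,m(z)]$ and strictly decreases afterwards.
\item On $(0,\bar p]$, the price $\bar m$ is continuous, nondecreasing and at least $\tp$, and $\bar m(z)/z$ is nonincreasing. Hence $\bar g$ and $\lambda$ are nonincreasing.
\item $\ln\bar\Pi(e^y)$ is concave in $y$.
\item If $z\le\tp$, then $x=\bar g(z)/\tR$ satisfies $x\ge 1/e$ and $z/\tp\ge e\,x\ln(1/x)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:prices}.

\section{Equilibrium analysis}\label{sec:equilibria}

\subsection{Admissible equilibria}

Fix the fee and the costs. An \emph{equilibrium} consists of a price for each firm and a winner among the firms with the lowest price, such that no firm gains by changing its price. A firm can check this condition from its own cost and the posted prices alone. An equilibrium is \emph{admissible} if
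\[
p_r\ge\min\{c_r/\beta,\prs\},\qquad p_i\in[z_i,m(z_i)]\ \text{ when }z_i<1,\qquad p_i=1\ \text{ when }z_i\ge1 .
\]
With one seller, Pabari et al.\ derive these bounds by deleting weakly dominated prices. They also show that a continuum of outcomes can survive. The next bound applies to all of them.

\begin{proposition}\label{prop:floor}
Let $\beta\le\bd$. For every cost vector an admissible equilibrium exists, and every admissible equilibrium satisfies
\[
\pi_r\ge\alpha\min\{g(z_{(1)}),\,\tq z_{(2)}\}\qquad\text{and}\qquad \pi_r\ge\min\{\Pi(c_r),\,\alpha\tq z_{(2)}\}.
\]
\end{proposition}
\begin{proofsketch}
The lowest seller price is at least $\min\{z_{(2)},\tp\}$ and at most the cheapest seller's monopoly price. The retailer can always stay out or post $\prs$. See Appendix~\ref{app:floor}.
\end{proofsketch}

\subsection{The cost of competition}

Fix a cap $\bar p$ and define three functions of the share $\beta\in(0,1]$:
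\[
H(\beta)=\E\,\bar\Pi(z_{(1)}),\qquad M(\beta)=\E\,\bar g(z_{(1)}),\qquad S(\beta)=\E\min\{\bar g(z_{(1)}),\,\tq z_{(2)}\}.
\]
If the sellers merged, they would generate revenue $M$ and keep profit $\beta H$. The quantity $S$ is the revenue we can count on when they compete. Note that $H\le M\le\tR$. Throughout the paper,
\[
\mu=1-1/e .
\]
As long as $M$ does not exceed a fraction $\mu$ of the largest possible revenue, competition does limited harm.

\begin{proposition}\label{prop:competition}
If $M(\beta)\le\mu\tR$, then $S(\beta)\ge M(\beta)-H(\beta)/2$. If $M(\beta)=\mu\tR$, then also $S(\beta)\ge\tR/e$.
\end{proposition}
\begin{proofsketch}
Revenue is lost only when two sellers can break even below $\tp$. Given the distribution of the lowest cost, independence makes this most likely when sellers arrive as a Poisson process. For the first claim we slice the market by the margin $\lambda$ and bound the loss in each slice by half its revenue. For the second we use Lemma~\ref{lem:prices}(d) to bound the loss by a convex functional of the quantiles of $\bar g(z_{(1)})$, and we check its extreme points. See Appendices~\ref{app:order} and~\ref{app:competition}.
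\end{proofsketch}

\section{Optimizing the referral fee}\label{sec:fee}

\subsection{Choosing the sellers' share}

The integrated profit from the sellers' technology is $H(1)$. Suppose that $H(1)>0$, and define
\[
\beta_1\in\arg\max_{\beta\in(0,1)}(1-\beta)H(\beta),\qquad \beta_2=\min\{\beta\in(0,1]: M(\beta)\ge\mu\tR\},
\]
with $\beta_2=\infty$ if the set is empty. The next result bounds $H(1)$ using data at a single share.

\begin{proposition}\label{prop:extrapolate}
The shares $\beta_1$ and $\beta_2$ are well defined, and $M$ is continuous wherever $H>0$. For every $\beta\in(0,\beta_1]$ there is $B\in[\beta,1]$, with $B=1$ if $\beta=\beta_1$, such that
\begin{equation}\label{eq:extrapolate}
H(1)\le e\,(B-\beta)\Big(M(\beta)-\frac{H(\beta)}2\Big)+(1-B)\tR .
\end{equation}
\end{proposition}
\begin{proofsketch}
Conditions (I) and (III) make $\ln H$ concave in $\ln\beta$. We follow its tangent from $\beta$ to $B$. From $B$ to $1$ we use the fact that $\beta H(\beta)$ has slope at most $\tR$. See Appendix~\ref{app:extrapolate}.
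\end{proofsketch}

Inequality \eqref{eq:extrapolate} explains why the losses do not compound. The factor $e$ that pays for (A) and (B) leaves a slack of $H/2$, and Proposition~\ref{prop:competition} fits the loss from (C) inside it.

\begin{proposition}\label{prop:core}
The share $\beta=\min\{\beta_1,\beta_2\}$ satisfies $(1-\beta)S(\beta)\ge H(1)/e$.
\end{proposition}
\begin{proof}
If $\beta_1<\beta_2$, then $M(\beta)<\mu\tR$ and $B=1$. The claim follows from Proposition~\ref{prop:competition} and \eqref{eq:extrapolate}.

Otherwise $\beta=\beta_2$. If $H(\beta)>0$, continuity gives $M(\beta)=\mu\tR$, so $S\ge M-H/2$ and $S\ge\tR/e$. If $H(\beta)=0$, then $z_{(1)}\ge\bar p\ge\tp$ almost surely. Hence $S=M\ge\mu\tR$, and the same two bounds hold. In both cases \eqref{eq:extrapolate} gives $H(1)\le e(B-\beta)S+e(1-B)S$.
\end{proof}

\subsection{The guarantee}

It remains to account for the retailer's own sales.

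\begin{center}{\bf A Fee for the Aggregate Fee Game}\smallskip\hrule\end{center}
\noindent{\bf Given}\\
Demand curve $q$, retailer's cost $c_r$, distribution $F$ of the lowest seller cost

\noindent{\bf Fee}
\begin{enumerate}
\item Replace every seller cost above $c_r$ by $\infty$, and take the cap $\bar p=1$.
\item Compute $\beta_1$ and $\beta_2$ for these costs. If $H(1)=0$, set both to $1/2$.
\item Announce $\alpha_*=1-\min\{\beta_1,\beta_2,\bd\}$.
\end{enumerate}\hrule\bigskip

\begin{theorem}\label{thm:main}
Assume (I)--(III), and let $n\ge1$ and $c_r\in(0,1]$ be arbitrary. At the fee $\alpha_*$, every measurable selection of admissible equilibria satisfies
\[
\E\,\pi_r\ \ge\ \OPT/e .
\]
\end{theorem}
\begin{proofsketch}
When the retailer has the lowest cost, a fee of at least $1-\bd$ protects its whole stand-alone profit. On the remaining event we combine Propositions~\ref{prop:floor} and~\ref{prop:core}. If Proposition~\ref{prop:core} asks for a fee below $1-\bd$, condition (I) lets us raise it to $1-\bd$ without loss. See Appendix~\ref{app:main}.
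\end{proofsketch}

The theorem also bounds the inefficiency caused by a retailer who sets the fee in its own interest.

\begin{corollary}\label{cor:welfare}
Assume (II), (III) and concave demand, and fix a selection of admissible equilibria. At any fee that the retailer weakly prefers to $\alpha_*$, expected total surplus is at least $1/(2e)$ of its first-best value.
\end{corollary}
\begin{proof}
Concavity gives $\int_c^1q\le(1-c)\,q\big(\frac{1+c}2\big)\le2\Pi(c)$, so first-best surplus is at most $2\,\OPT$. The retailer earns at least $\OPT/e$. Sellers and consumers have nonnegative payoffs.
\end{proof}

\subsection{Each loss alone is as large}

By a \emph{mechanism} we mean any rule that buys from the sellers and sells to consumers as a function of the sellers' reports. It may discriminate among consumers. Each seller knows only its own cost, and the rule must be Bayesian incentive compatible and interim individually rational.

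\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$, each of the following occurs in some market that satisfies (I)--(III) and has $c_r=1$.
\begin{enumerate}[(A)]
\item No mechanism earns more than $(1/e+\varepsilon)\OPT$. Here $n$ can be any prescribed number.
\item There is one seller, its cost is known, and no fee earns more than $(1/e+\varepsilon)\OPT$ in an admissible equilibrium.
\item No fee earns more than $(1/e+\varepsilon)\OPT$ in admissible equilibria, although some fee would earn at least $(1-\varepsilon)\OPT$ if the sellers merged.
\end{enumerate}
In (A) and (C), demand is strictly concave and costs are i.i.d.
\end{theorem}

The percentage form of the fee and the two assumptions on costs all matter.

\begin{proposition}\label{prop:examples}
Under (I)--(III), the best fee per unit sold can earn an arbitrarily small fraction of $\OPT$. The same is true of the best percentage fee if either (II) or (III) is dropped.
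\end{proposition}
Both results are proved in Appendix~\ref{app:examples}.

\section{Private costs and consumer prices}\label{sec:private}

Some admissible equilibria have prices above $\prs$, so consumers can be hurt by the program \cite{pabari}. Sellers may also have to commit to prices before seeing their rivals' offers. We address both points with the cap $\bar p=\prs$.

Let $\beta\le\bd$. Call a strategy profile \emph{protected} if:
\begin{itemize}
\item the retailer always posts $\prs$ and yields ties to the sellers;
\item every seller with $z_i\le\prs$ posts a price in $[z_i,\bar m(z_i)]$;
\item all other sellers stay out.
\end{itemize}
In a protected profile consumers never pay more than they would without the program. The retailer needs no commitment power, because $\prs$ is a best response in every state (Appendix~\ref{app:floor}).

\begin{theorem}\label{thm:private}
Assume (I)--(III). There is a fee $\alpha\ge1-\bd$ at which $\E\,\pi_r\ge\OPT/e$
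\begin{enumerate}[(a)]
\item for every measurable selection of protected equilibria in the sense of Section~\ref{sec:equilibria}, and
\item for every protected symmetric Bayes--Nash equilibrium in which the price is strictly increasing in the cost of an active seller, when costs are i.i.d., atomless and private.
\end{enumerate}
There is also a fee $\alpha\ge1-\bd$ at which $\E\,\pi_r\ge\frac{e-1}{e^2}\OPT$
\begin{enumerate}[(a),start=3]
\item for every information structure in which each seller knows at least its own cost, and every protected Bayes--Nash equilibrium, pure or mixed.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
In (a) and (b), expected seller revenue is at least $S(\beta)$, so Proposition~\ref{prop:core} applies. In (c) we use only that no seller gains by raising all its low prices to just below $\tp$. See Appendix~\ref{app:private}.
\end{proofsketch}

Parts (b) and (c) bound the equilibria that exist and make no existence claim. An equilibrium as in (a) always exists: if any seller is active, the cheapest one wins at the price $\min\{z_{(2)},\bar m(z_{(1)})\}$. This rule gives each seller its favorite option among staying out and winning at a price no higher than $\prs$ or any rival's breakeven price. Truthful reporting is therefore a dominant strategy. So the flat fee is itself a mechanism in the sense of Theorem~\ref{thm:tight}(A), and no mechanism has a better guarantee under (I)--(III).

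\section{Conclusion and future work}

With independent costs and monotone elasticities, one percentage and free price competition secure $1/e$ of the integrated monopoly profit, and this is the best guarantee any mechanism can offer. Several questions remain.
\begin{itemize}
\item For arbitrary information structures we have not found the exact constant. For protected equilibria it lies between $(e-1)/e^2\approx0.233$ and $1/e\approx0.368$.
\item Our guarantee concerns the retailer's total profit. It does not bound the share captured of the increment $\OPT-\Pi(c_r)$.
\item We have not treated differentiated products, or the sellers' option in \cite{pabari} of leaving the program and competing from outside.
\end{itemize}

\appendix

\section{Notation table}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\alpha,\ \beta=1-\alpha$ & Referral fee and sellers' share\\
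$z_i=c_i/\beta$ & Breakeven price of seller $i$\\
$\tp,\ \tq,\ \tR$ & Revenue-maximizing price, its quantity and its revenue\\
$m,\ \Pi,\ g$ & Monopoly price, profit and revenue as functions of cost\\
$\bar m,\ \bar\Pi,\ \bar g,\ \lambda$ & The same under the cap $\bar p$, and the margin\\
$\prs,\ \bd$ & Retailer's stand-alone price, and $c_r/\prs$\\
$H,\ M,\ S$ & Means of $\bar\Pi(z_{(1)})$, $\bar g(z_{(1)})$ and $\min\{\bar g(z_{(1)}),\tq z_{(2)}\}$\\
$\mu$ & $1-1/e$\\
\bottomrule
\end{tabular}
\end{center}

Some proofs use \emph{revenue units}, in which prices and costs are divided by $\tp$ and quantities by $\tq$. In these units $\tp=\tq=\tR=1\le\bar p$.

\section{Key prices and lemmas}

\subsection{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

For $z<e^y<1$, the logarithm of the profit at price $e^y$ is
\begin{equation}\label{eq:logprofit}
\ln(1-ze^{-y})+\ln R(e^y).
\end{equation}
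The second term is concave by (I). The first is increasing and strictly concave in $y$. This proves (a) and shows that $m(z)$ is unique and at least $\tp$. Uniqueness gives continuity of $m$.

The $y$-derivative of the first term is $z/(e^y-z)$, which increases in $z$. So $m$ is nondecreasing. In terms of $s=y-\ln z$, expression \eqref{eq:logprofit} equals $\ln(1-e^{-s})+\ln R(ze^s)$. By concavity its increments in $s$ are nonincreasing in $z$. So $m(z)/z$ is nonincreasing. These properties survive taking the minimum with $\bar p\ge\tp$, which proves (b).

Expression \eqref{eq:logprofit} is jointly concave in $(\ln z,y)$ on a convex domain. Maximizing over $y\le\ln\bar p$ preserves concavity, which proves (c).

For (d), use revenue units, so $z\le1$. Let $p=\bar m(z)$. If $p=1$, then $x=1$ and the claim is trivial. Otherwise put $y=\ln p>0$ and $w=\ln(1/x)\ge0$. By concavity, the left derivative of $\ln R(e^y)$ at $y$ is at most the chord slope $-w/y$. The left derivative of \eqref{eq:logprofit} is nonnegative at the optimum, so $w/y\le z/(p-z)$. Hence $w\le y/(e^y-1)<1$, which gives $x>1/e$. Also
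\[
we^y\le z(w+y)\le ze^{w+y-1}.
\]
Therefore $z\ge we^{1-w}=e\,x\ln(1/x)$. \qed

\subsection{Identically distributed costs}\label{app:iid}

Suppose the costs are i.i.d.\ with distribution function $G$, and $\ln G(e^y)$ is concave. Then $F=1-(1-G)^n$. The increasing map $x\mapsto1-(1-x)^n$ has elasticity $n\big/\sum_{j=0}^{n-1}(1-x)^{-j}$, which is nonincreasing. So this map is concave in logarithmic coordinates, and (III) follows by composition. For each family listed in Section~\ref{sec:assumptions}, $\ln c_i$ has a log-concave density and hence a log-concave distribution function.

\subsection{Raising the fee to the retailer's own margin}

\begin{lemma}\label{lem:raise}
Let $\bar p=\prs$, $c\le c_r$ and $\bd<\beta<1$. Then
\[
(1-\beta)\,g(c/\beta)\le(1-\beta)\,\bar g(c/\beta)\le(1-\bd)\,\bar g(c/\bd).
\]
\end{lemma}
\begin{proof}
Both $c/\beta$ and $c/\bd$ are at most $\prs$. The first inequality holds because $\tp\le\bar m\le m$.

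Put $p=\bar m(c/\beta)$ and $p'=\bar m(c/\bd)$. By Lemma~\ref{lem:prices}(b), $p\le p'\le\prs$ and $p/p'\ge\bd/\beta$. So the price $p''=\prs\,p/p'$ lies in $[c_r/\beta,\prs]$. Therefore
\[
(1-\beta)R(p'')\le(p''-c_r)q(p'')\le\Pi(c_r)=(1-\bd)R(\prs).
\]
On a logarithmic scale, $[p'',\prs]$ is a translate of $[p,p']$ to the right. By (I), $R(p)/R(p')\le R(p'')/R(\prs)$. Together these give $(1-\beta)R(p)\le(1-\bd)R(p')$.
\end{proof}

\section{Equilibrium analysis: proofs}

\subsection{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

Let $P$ denote the lowest seller price. Since $\beta\le\bd$, we have $\prs\le c_r/\beta$.

\paragraph{Existence.} If $P\le\prs$, undercutting earns the retailer at most $\max\{0,(P-c_r)q(P)\}$. This is at most $\alpha R(P)$, because $\beta P\le c_r$. So posting $\prs$ and yielding ties is a best response. It is also a best response when all sellers stay out. This proves the best-response claim of Section~\ref{sec:private}.

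Suppose $z_{(1)}\le\prs$. Let the retailer post $\prs$, let a cheapest seller win at $\min\{z_{(2)},m(z_{(1)}),\prs\}$, and let each other seller post $\min\{z_i,1\}$. No seller can gain, so this is an admissible equilibrium. It remains an equilibrium if the sellers with $z_i>\prs$ stay out.

Suppose $z_{(1)}>\prs$. Let every seller post $\min\{z_i,1\}$. If $\alpha R(P)\le\Pi(c_r)$, let the retailer win at $\prs$. Otherwise let the retailer post $P$ and let a cheapest seller win. Either way we have an admissible equilibrium.

\paragraph{Payoff bounds.} In any admissible equilibrium, $P\ge\min\{z_{(2)},\tp\}$. Otherwise $P$ is posted by the unique cheapest seller, and all other firms post at least $\min\{z_{(2)},\tp\}$. Since $P<\tp\le m(z_{(1)})$, that seller would gain from a small price increase.

By staying out the retailer secures $\pi_r\ge\alpha R(P)$. If $P<\tp$, then $P\ge z_{(2)}$. So $R(P)\ge\tq z_{(2)}$, and both bounds hold.

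Now let $P\ge\tp$. If $z_{(1)}<1$, then $P\le m(z_{(1)})$, so $R(P)\ge g(z_{(1)})$. If $z_{(1)}\ge1$, then $g(z_{(1)})=0$. This gives the first bound. If $P\le\prs$, then $\alpha R(P)\ge(1-\bd)R(\prs)=\Pi(c_r)$. If $P>\prs$, the retailer can earn $\Pi(c_r)$ by posting $\prs$. This gives the second bound. \qed

\subsection{Inequalities for the top two order statistics}\label{app:order}

Let $X_1,\dots,X_n\in[0,1]$ be independent. In this subsection $X_{(1)}\ge X_{(2)}$ are the two \emph{largest} values, with $X_{(2)}=0$ if $n=1$. Put
\[
u(w)=\Pr[X_{(1)}>w],\qquad A=\E X_{(1)}=\int_0^1u(w)\,dw .
\]
Let $V_1$ be uniform on $[0,1]$ and, given $V_1$, let $V_2$ be uniform on $[V_1,1]$. Define
\[
f(a,b)=\Pr[V_1<a,\ V_2<b],\qquad \ell(a)=\ln\frac1{1-a}.
\]
Direct integration gives $f(a,b)=a-(1-b)\ell(a)$ for $a\le b<1$, and $f(a,1)=a$. For $a\ge b$ we have $f(a,b)=\psi(b)$, where
\[
\psi(b)=\Pr[V_2<b]=b-(1-b)\ell(b)=\sum_{j\ge2}\frac{b^j}{j(j-1)} .
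\]

\begin{lemma}\label{lem:poisson}
For all $x,y\in[0,1]$, $\Pr[X_{(1)}>x,\ X_{(2)}>y]\le f(u(x),u(y))$.
\end{lemma}
\begin{proof}
If $x<y$, replacing $x$ by $y$ changes neither side. So let $x\ge y$. The case $u(y)=1$ is trivial. Otherwise put $a_i=\Pr[X_i>x]$. Since $0<\Pr[X_i\le y]\le1-a_i$ and $a/(1-a)\ge\ell(a)$,
\[
\Pr[X_{(1)}>x,\ X_{(2)}\le y]=(1-u(y))\sum_i\frac{a_i}{\Pr[X_i\le y]}\ge(1-u(y))\sum_i\ell(a_i)=(1-u(y))\,\ell(u(x)).
\]
Subtract this from $u(x)$.
\end{proof}

\begin{lemma}\label{lem:half}
If $A\le16/25$, then $\E(X_{(1)}+X_{(2)}-1)^+\le A/2$.
\end{lemma}
\begin{proof}
The expectation equals $\int_0^1\Pr[X_{(1)}>w,\ X_{(2)}>1-w]\,dw$. We pair each $w\in[0,1/2]$ with $1-w$. Write $b=u(w)\ge a=u(1-w)$. By Lemma~\ref{lem:poisson} and the inequality $\ell(a)\ge2a/(2-a)$, the pair contributes at most
\[
f(b,a)+f(a,b)=2a-(2-a-b)\ell(a)\le\frac{2ab}{2-a}.
\]
The final bound also holds when $a=b=1$.

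Let $\bar a$ and $\bar b$ be the averages of $a$ and $b$ over $w\in[0,1/2]$, so that $\bar a+\bar b=2A$. We have $a\le u(1/2)\le\bar b$. Since $a$ is nondecreasing in $w$ and $b$ is nonincreasing, the average of $ab$ is at most $\bar a\bar b$. Hence
\[
\E(X_{(1)}+X_{(2)}-1)^+\le\frac{\bar b\,(2A-\bar b)}{2-\bar b}.
\]
The right side is at most $A/2$ exactly when $2\bar b^2-5A\bar b+2A\ge0$. This quadratic in $\bar b$ has discriminant $25A^2-16A\le0$.
\end{proof}

Define $\zeta(x)=1$ on $[0,1/e]$ and $\zeta(x)=e\,x\ln(1/x)$ on $[1/e,1]$. This function is continuous and concave, and it is strictly decreasing on $[1/e,1]$. Since $\zeta(0)=1$ and $\zeta(1)=0$, we have $\zeta(x)\ge1-x$.

\begin{lemma}\label{lem:extreme}
If $A\le\mu$, then $\E\big(X_{(1)}-\zeta(X_{(2)})\big)^+\le\psi(A)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a scalar inequality.} We claim that
\begin{equation}\label{eq:scalar}
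(x-\zeta(x))^+\,\psi(y)\le\psi(xy)\qquad\text{for }x,y\in[0,1]\text{ with }xy\le\mu .
\end{equation}
The left side vanishes unless $x>e^{-1/e}$ and $y>0$. In that case $y<\mu e^{1/e}<0.92$, and
\[
x-\zeta(x)=x(1+e\ln x)\le x^{1+e}.
\]
So it suffices that $\psi(y)/y^{1+e}$ is nonincreasing on $(0,0.92]$. The elasticity $y\psi'(y)/\psi(y)=y\ell(y)/\psi(y)$ is nondecreasing, because $\psi$ is a power series with nonnegative coefficients. At $y=0.92$ we have $\ell(y)=\ln12.5<2.53$. The elasticity there is less than $2.33/0.71<1+e$. This proves \eqref{eq:scalar}.

\emph{Step 2: Poisson comparison.} Let $W$ be uniform on $[0,1]$, and put $\chi(s)=\Pr[u(W)>s]$. Since $u$ is nonincreasing and right-continuous, $\chi(s)>x$ if and only if $s<u(x)$. Hence
\[
\Pr[\chi(V_1)>x,\ \chi(V_2)>y]=f(u(x),u(y)).
\]
Let $\zeta^{-1}$ be the inverse of $\zeta$ on $[1/e,1]$. By Lemma~\ref{lem:poisson},
\[
\E\big(X_{(1)}-\zeta(X_{(2)})\big)^+=\int_0^1\Pr[X_{(1)}>w,\ X_{(2)}>\zeta^{-1}(w)]\,dw\le\E\big(\chi(V_1)-\zeta(\chi(V_2))\big)^+ .
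\]
Call the right side $\Phi(\chi)$.

\emph{Step 3: extreme points.} The functional $\Phi$ is convex, because $\zeta$ is concave. The function $\chi$ is linear in the law of $u(W)$, which has mean $A$. Every law on $[0,1]$ with mean $A$ is a mixture of laws with mean $A$ and at most two support points. By Jensen's inequality it suffices to show $\Phi(\chi)\le\psi(A)$ for such a law.

Let the support points be $a\le b$, with mass $x$ on $b$, so that $A=a+x(b-a)$. Then $\chi$ equals $1$ on $[0,a)$, $x$ on $[a,b)$, and $0$ afterwards. For any $t\in[a,1]$,
\begin{equation}\label{eq:three}
\Pr[V_1<a\le V_2<t]=\ell(a)(t-a),\qquad \Pr[a\le V_1,\ V_2<t]=(1-a)\,\psi\Big(\frac{t-a}{1-a}\Big).
\end{equation}
Put $y=(b-a)/(1-a)$, so that $xy=(A-a)/(1-a)\le\mu$. Using \eqref{eq:three} with $t=b$, then $1-\zeta(x)\le x$ and \eqref{eq:scalar}, we obtain
\begin{align*}
\Phi(\chi)&=\psi(a)+\ell(a)(b-a)(1-\zeta(x))+(1-a)\psi(y)(x-\zeta(x))^+\\
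&\le\psi(a)+\ell(a)(A-a)+(1-a)\,\psi\Big(\frac{A-a}{1-a}\Big).
\end{align*}
By \eqref{eq:three} with $t=A$, the last line equals $\Pr[V_2<A]=\psi(A)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:competition}}\label{app:competition}

Use revenue units. Write $g_j=\bar g(z_{(j)})$ and $\lambda_j=\lambda(z_{(j)})$ for $j=1,2$. Then $M-S=\E(g_1-z_{(2)})^+$.

We first show that
\begin{equation}\label{eq:pointwise}
(g_1-z_{(2)})^+\le\lambda_2\,(g_1+g_2-1)^+ .
\end{equation}
The left side is zero if $z_{(2)}\ge1$. Otherwise a monopolist with cost $z_{(2)}$ could post the price $1$, so $1-z_{(2)}\le\bar\Pi(z_{(2)})=\lambda_2g_2$. Since $\lambda_2\le1$,
\[
g_1-z_{(2)}=(1-z_{(2)})-(1-g_1)\le\lambda_2g_2-\lambda_2(1-g_1).
\]
This proves \eqref{eq:pointwise}.

For $\tau\in(0,1)$ put $X_i^\tau=\bar g(z_i)\one\{\lambda(z_i)>\tau\}$. These variables are independent. They are given by one nonincreasing function of $z_i$, so the two largest belong to the two cheapest sellers. Also $\E X^\tau_{(1)}\le M\le\mu<16/25$. By \eqref{eq:pointwise} and Lemma~\ref{lem:half},
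\[
M-S\le\int_0^1\E\big(X^\tau_{(1)}+X^\tau_{(2)}-1\big)^+d\tau\le\frac12\int_0^1\E X^\tau_{(1)}\,d\tau=\frac12\E[\lambda_1g_1]=\frac H2 .
\]

For the second claim, note that $z\ge\zeta(\bar g(z))$ for every $z$. For $z\le1$ this is Lemma~\ref{lem:prices}(d), and for $z>1$ it holds because $\zeta\le1$. Apply Lemma~\ref{lem:extreme} to $X_i=\bar g(z_i)$. When $M=\mu$ it gives $M-S\le\psi(\mu)=\mu-1/e$. \qed

\section{Optimizing the referral fee: proofs}

\subsection{Proof of Proposition~\ref{prop:extrapolate}}\label{app:extrapolate}

\paragraph{Regularity.} Costs are positive, so $H$ and $M$ tend to $0$ as $\beta\to0$. The function $H$ is continuous and $H(1)>0$. Hence $\beta_1$ exists and $H(\beta_1)>0$. The function $\bar g$ is nonincreasing and left-continuous, so $M$ is nondecreasing and right-continuous. Hence $\beta_2$ is well defined.

Put
\[
U(\beta)=\beta H(\beta)=\E\max_{p\le\bar p}\,(\beta p-c_{(1)})^+q(p).
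\]
The integrand is $\tR$-Lipschitz in $\beta$. By the envelope theorem its derivative is $\bar g(c_{(1)}/\beta)$ unless $c_{(1)}=\beta\bar p$. If $H(\beta)>0$, then $F$ is positive somewhere to the left of $\beta\bar p$. By (III), $F$ is then continuous at $\beta\bar p$. Since $\bar g$ is continuous except possibly at $\bar p$, it follows that $M$ is continuous at $\beta$ and $U'(\beta)=M(\beta)$. So wherever $H>0$, its elasticity is
\[
h(\beta)=\frac{\beta H'(\beta)}{H(\beta)}=\frac{M(\beta)}{H(\beta)}-1 .
\]

\paragraph{The elasticity $h$ is nonincreasing.} For $s>0$ let $y(s)=\min\{y:F(e^y)\ge e^{-s}\}$, with $y(s)=\infty$ if the set is empty. The epigraph of this function is $\{(s,y):s>0,\ \ln F(e^y)+s\ge0\}$, so $y(s)$ is convex by (III). The quantile representation of $c_{(1)}$ gives
\[
H(e^t)=\int_0^\infty e^{-s}\,\bar\Pi\big(e^{y(s)-t}\big)\,ds .
\]
By Lemma~\ref{lem:prices}(c) and the monotonicity of $\bar\Pi$, the integrand is log-concave in $(s,t)$. Pr\'ekopa's theorem \cite{prekopa} states that integrating one variable out of a log-concave function leaves a log-concave function. So $\ln H(e^t)$ is concave, and $h$ is nonincreasing.

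\paragraph{The bound.} Let $\beta\le\beta_1$. If $H(\beta)=0$, take $B=\beta$. Then \eqref{eq:extrapolate} follows from the Lipschitz bound on $U$.

Otherwise write $h=h(\beta)$. The first-order condition at $\beta_1$ gives $h\ge h(\beta_1)=\beta_1/(1-\beta_1)$. Hence $B=\beta(1+1/h)$ is at most $1$, with equality when $\beta=\beta_1$. Jensen's inequality gives
\[
(1+h)\ln(1+1/h)-1=h\int_1^{1+1/h}\ln s\,ds\le\ln\Big(1+\frac1{2h}\Big).
\]
Combining this with the tangent bound $H(B)\le H(\beta)(B/\beta)^h$, we get
\[
U(B)\le\beta H(\beta)\Big(1+\frac1h\Big)^{1+h}\le e\,\frac\beta h\Big(h+\frac12\Big)H(\beta)=e\,(B-\beta)\Big(M(\beta)-\frac{H(\beta)}2\Big).
\]
Finally, $H(1)=U(1)\le U(B)+(1-B)\tR$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $c_i'=c_i$ if $c_i\le c_r$, and $c_i'=\infty$ otherwise. These costs are independent. Their minimum has distribution function $F(\min\{c,c_r\})$, which satisfies (III). Let $\mathcal E=\{c_{(1)}\le c_r\}$. For these costs and either cap,
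\begin{equation}\label{eq:split}
H(1)=\E[\Pi(c_{(1)})\one_{\mathcal E}],\qquad \OPT=H(1)+\Pi(c_r)\Pr[\mathcal E^c].
\end{equation}
Put $\beta^\circ=\min\{\beta_1,\beta_2\}$ and $\beta=\min\{\beta^\circ,\bd\}$, and let $z_i=c_i/\beta$.

A seller with $c_i>c_r$ has $z_i>\prs\ge\tp$, so $\tq z_i\ge\tR$. This has two consequences. First, replacing $c_{(2)}$ by $c'_{(2)}$ changes neither bound in Proposition~\ref{prop:floor}. Second, on $\mathcal E^c$ the second bound gives $\pi_r\ge\Pi(c_r)$. Both use $\alpha_*\tR\ge(1-\bd)R(\prs)=\Pi(c_r)$.

We claim that on $\mathcal E$,
\begin{equation}\label{eq:state}
\pi_r\ge(1-\beta^\circ)\min\big\{g(c_{(1)}/\beta^\circ),\ \tq\,c'_{(2)}/\beta^\circ\big\}.
\end{equation}
If $\beta^\circ\le\bd$, this is the first bound of Proposition~\ref{prop:floor}. Suppose instead that $\beta=\bd<\beta^\circ$, and let $\bar g$ refer to the cap $\prs$. Then $(1-\bd)\bar g(z_{(1)})$ equals $(1-\bd)g(z_{(1)})$ if $m(z_{(1)})\le\prs$, and equals $\Pi(c_r)$ otherwise. The two bounds of Proposition~\ref{prop:floor} therefore give
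\[
\pi_r\ge(1-\bd)\min\big\{\bar g(c_{(1)}/\bd),\ \tq\,c'_{(2)}/\bd\big\}.
\]
Now \eqref{eq:state} follows from Lemma~\ref{lem:raise} and the fact that $(1-\beta)/\beta$ is decreasing.

The right side of \eqref{eq:state}, multiplied by $\one_{\mathcal E}$, has expectation $(1-\beta^\circ)S(\beta^\circ)$ for the cap $1$ and the costs $c_i'$. This is at least $H(1)/e$, by Proposition~\ref{prop:core} if $H(1)>0$ and trivially otherwise. By \eqref{eq:split},
\[
\E\,\pi_r\ge H(1)/e+\Pi(c_r)\Pr[\mathcal E^c]\ge\OPT/e. \qed
\]

\subsection{Proofs of Theorem~\ref{thm:tight} and Proposition~\ref{prop:examples}}\label{app:examples}

All examples have $c_r=1$, so the retailer cannot profit from its own production and posts $1$ in admissible equilibria. Several use the strictly concave demand $q_N(p)=1-p^N$ with $N\ge2$. For this demand, $\Pi(c)$ increases to $(1-c)^+$ as $N\to\infty$.

\paragraph{Part (A).} Take $q_N$ and i.i.d.\ costs with $G(c)=\min\{1,\delta c^k\}$, where $\delta<1$. Let $x_i\in[0,1]$ be the quantity that a mechanism buys from seller $i$. Myerson's payment identity \cite{myerson} shows that, under Bayesian incentive compatibility and interim individual rationality, the expected payment to seller $i$ is at least
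\[
\E\big[(c_i+G(c_i)/G'(c_i))\,x_i\big]=\E\big[(1+1/k)c_ix_i\big].
\]
No consumer pays more than $1$ per unit. So the retailer earns at most
\[
\sum_i\E\big(1-(1+1/k)c_i\big)^+=\frac{n\delta}{k+1}\Big(1+\frac1k\Big)^{-k}.
\]
As $N\to\infty$,
\[
\OPT\to\int_0^1\big(1-(1-\delta c^k)^n\big)\,dc\ge\frac{n\delta(1-\delta)^{n-1}}{k+1}.
\]
Choose $k$ large, $\delta$ small, and then $N$ large.

\paragraph{Part (B).} Take $q(p)=(1-p)^N$, which is log-concave, and one seller with cost $c<1$. If $z=c/\beta\ge1$ nothing is sold. Otherwise the seller posts $m(z)=z+(1-z)/(N+1)$. Since $\alpha=(z-c)/z\le(z-c)/c$, the retailer earns at most
\[
\alpha\,q(m(z))\le\frac1c\Big(\frac N{N+1}\Big)^N(z-c)(1-z)^N\le\frac1c\Big(\frac N{N+1}\Big)^N\Pi(c).
\]
Choose $N$ large and $c$ close to $1$.

\paragraph{Part (C).} Take $q_N$ and i.i.d.\ costs with $G(c)=c^k$ on $[0,1]$. In equilibrium no sale occurs above $z_{(2)}$, since a losing seller would undercut. As $R(p)\le p$,
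\[
\pi_r\le\one\{z_{(1)}<1\le z_{(2)}\}+\sum_iz_i\one\{z_i<1\}.
\]
With $x=G(\beta)$, the first term has mean $nx(1-x)^{n-1}\le(1-1/n)^{n-1}$. Each term of the sum has mean $\beta^kk/(k+1)\le k$. So every fee earns at most $(1-1/n)^{n-1}+nk$.

If the sellers merged, the retailer would earn $(1-\beta)\E\,g(z_{(1)})\ge(1-\beta)\E\,\Pi(z_{(1)})$. As $N\to\infty$, this lower bound tends to at least $(1-\beta)(1-k/\beta)$. For $\beta=\sqrt k$ that is $(1-\sqrt k)^2$. Moreover $\OPT\le1$, and its limit is at least $1-k$. Choose $n$ large, then $k$ small, and then $N$ large. \qed

\paragraph{Per-unit fees.} Take $q(p)=(1-p)\min\{1,(\delta/p)^\sigma\}$ with $1<\sigma<2$, which satisfies (I). Take one seller with cost $c=\delta^2$. Under a per-unit fee $t$, put $z=c+t$. If $z<1$, the seller posts $p=m(z)$. The right derivative of \eqref{eq:logprofit} is nonpositive there, so
\[
\frac zp\le\frac z{p-z}\le\sigma-1+\frac p{1-p}.
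\]
Since $R\le\delta$, the retailer earns
\[
tq(p)\le\frac zp\,R(p)\le(\sigma-1)\delta+p^2(\delta/p)^\sigma\le(\sigma-1)\delta+\delta^\sigma .
\]
Posting the price $\delta$ shows that $\OPT\ge\delta(1-\delta)^2$. Choose $\sigma$ close to $1$ and then $\delta$ small.

\paragraph{Without (II).} Take $q_N$ and two sellers with a common cost drawn from $G(c)=c^k$. As in part (C), every fee earns at most $k$, while $\OPT\to1/(k+1)$.

\paragraph{Without (III).} Take $q_N$ and one seller with $1-c\in[\delta,1/2]$ and $\Pr[1-c\ge x]=\delta/x$ on that interval. Every fee earns at most $\alpha\Pr[1-c\ge\alpha]\le\delta$, while $\OPT\to\delta\big(1+\ln\frac1{2\delta}\big)$. \qed

\section{Private costs and consumer prices: proofs}\label{app:private}

We prove Theorem~\ref{thm:private}. Use the cap $\bar p=\prs$, the costs $c_i'$ of Appendix~\ref{app:main}, and revenue units. When $\beta\le\bd$, sellers with $c_i>c_r$ stay out in a protected profile, so replacing their costs by $\infty$ changes nothing. Let $\mathrm{Rev}$ be the sellers' expected revenue before fees. Then
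\begin{equation}\label{eq:protected}
\E\,\pi_r\ge(1-\beta)\,\mathrm{Rev}+\Pi(c_r)\Pr[\mathcal E^c].
\end{equation}
If $H(1)=0$, the theorem follows from \eqref{eq:split}. So assume $H(1)>0$.

Take $\beta=\min\{\beta_1,\beta_2,\bd\}$, computed for this cap. Proposition~\ref{prop:core}, Lemma~\ref{lem:raise} and the monotonicity of $(1-\beta)/\beta$ give $(1-\beta)S(\beta)\ge H(1)/e$. For (a) and (b) it therefore suffices to show $\mathrm{Rev}\ge S(\beta)$.

\paragraph{Part (a).} Suppose some seller is active. As in Appendix~\ref{app:floor}, the winning price satisfies $\min\{z_{(2)},1\}\le P\le\bar m(z_{(1)})$. Hence $R(P)\ge\min\{\bar g(z_{(1)}),z_{(2)}\}$.

\paragraph{Part (b).} By (III), the active types in the support form an interval. Let $b(z)$ be the price of type $z$, and let $T(z)$ be the probability that all $n-1$ rivals have breakeven prices above $z$. The cheapest seller wins. If $b(z)\ge1$, then $R(b(z))\ge\bar g(z)$. If this covers all active types, we are done.

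Otherwise let $z^*\le1$ be the supremum of the active types with $b(z)<1$. Let $v(z)$ be the best-response profit of type $z$, divided by $\beta$. A price just below $1$ wins with probability at least $T(z^*)$, so $v(z^*)\ge(1-z^*)T(z^*)$. For $z<z^*$, the envelope theorem gives
\[
v(z)=v(z^*)+\int_z^{z^*}q(b(y))T(y)\,dy\ge\int_z^1T(y)\,dy,
\]
because $q(b(y))\ge1$ for $y<z^*$ and $T$ is nonincreasing. Hence
\[
R(b(z))T(z)=v(z)+z\,q(b(z))T(z)\ge zT(z)+\int_z^1T(y)\,dy=T(z)\,\E\big[\min\{z_{(2)},1\}\mid z_{(1)}=z\big].
\]
Since $\bar g\le1$, almost every active type satisfies $R(b(z))\ge\E[\min\{\bar g(z),z_{(2)}\}\mid z_{(1)}=z]$. Integrating gives $\mathrm{Rev}\ge S(\beta)$.

\paragraph{Part (c).} Fix any $\beta\le\bd$, and let $J$ be the number of sellers who post a price below $1$. Seller $i$ could post $1-\eta$ whenever its strategy calls for a price below $1$. In that event $z_i<1$, and the deviation wins whenever all rivals post at least $1$. Letting $\eta\to0$, the equilibrium condition gives
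\[
\E\big[(p_i-z_i)q(p_i)\one\{i\text{ wins},\ p_i<1\}\big]\ge\E\big[(1-z_i)\one\{p_i<1,\ J=1\}\big].
\]
Sum over $i$. Then add the winner's term $z_iq(p_i)$, which is at least $z_i$ when $p_i<1$. This yields
\[
\E\big[R(P)\one\{J\ge1\}\big]\ge\Pr[J=1]+\E\big[z_{(1)}\one\{J\ge2\}\big].
\]
If $J=0$, seller revenue is at least $\bar g(z_{(1)})$. If $J\ge2$, then $z_{(2)}<1$. Therefore $\mathrm{Rev}\ge S^-(\beta)=\E\,Y$, where
\[
Y=\begin{cases}\bar g(z_{(1)})&\text{if }z_{(2)}\ge1,\\ \min\{\bar g(z_{(1)}),z_{(1)}\}&\text{if }z_{(2)}<1.\end{cases}
\]
This formula defines $S^-(\beta)$ for all $\beta\in(0,1)$. If $\beta>\bd$, lowering $\beta$ to $\bd$ does not decrease $(1-\beta)Y$. Indeed, Lemma~\ref{lem:raise} applies, $(1-\beta)z_{(1)}$ grows, and the event $\{z_{(2)}<1\}$ shrinks. By \eqref{eq:split} and \eqref{eq:protected}, it remains to find some $\beta\in(0,1)$ with $(1-\beta)S^-(\beta)\ge(\mu/e)H(1)$.

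Let $\beta_3$ be the least $\beta>0$ with $\Pr[z_{(1)}\le1]\ge\mu$, or $\infty$ if there is none. Take $\beta=\min\{\beta_1,\beta_3\}$, so that $\Pr[z_{(1)}<1]\le\mu$. Apply Lemma~\ref{lem:poisson} to $X_i=(1-z_i)^+$ with $y=0$, use $f(a,b)\le ab$ for $a\le b$, and integrate over $x$. We obtain
\[
M-S^-\le\E\big[(1-z_{(1)})\one\{z_{(2)}<1\}\big]\le\mu\,\E(1-z_{(1)})^+\le\mu H .
\]
Since $H\le M$, it follows that $S^-\ge M-\mu H\ge\frac2e\,(M-H/2)$.

Suppose $\beta=\beta_3$. By concavity, $\zeta(x)\ge(1-x)/\mu$ on $[1/e,1]$. So Lemma~\ref{lem:prices}(d) gives $\bar g(z)\ge1-\mu z$ for $z\le1$. Hence
\[
S^-\ge\E\big[\big(\bar g(z_{(1)})-\mu(1-z_{(1)})\big)\one\{z_{(1)}\le1\}\big]\ge(1-\mu)\Pr[z_{(1)}\le1]\ge\mu/e .
\]
If instead $\beta=\beta_1$, then $B=1$ in \eqref{eq:extrapolate}. In both cases \eqref{eq:extrapolate} gives
\[
H(1)\le\frac{e^2}2(B-\beta)S^-+\frac e\mu(1-B)S^-\le\frac e\mu(1-\beta)S^-,
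\]
because $e^2/2<e/\mu$. Finally, $\mu/e=(e-1)/e^2$. \qed

\end{document}
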